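\documentclass[aps,pra,11pt,onecolumn,nofootinbib,tightenlines]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathcal N}
\newcommand{\Nn}{\mathcal N^{\otimes n}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Strong converses for quantum channels from the three-lines theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exponential strong converse for unassisted
quantum and classical communication over any finite-dimensional memoryless
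quantum channel, a result of Cheng and Tomamichel and of Beigi and Tomamichel.
We deform the projector onto the Stinespring image by a Blaschke factor and
apply Hadamard's three-lines theorem once. Both converses then follow from
Jensen's and H\"older's inequalities. The same estimate shows that the
regularized sandwiched R\'enyi capacities of order $\alpha>1$ exceed the
ordinary capacities by $O(\alpha-1)$, with a constant that depends only on the
output dimension. A short filtering argument recovers the exact
strong-converse exponents for entanglement generation and classical
communication.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Shannon's capacity separates the rates at which a noisy channel can be used
reliably from those at which it cannot~\cite{shannon}. For discrete memoryless
channels the separation is sharp. Wolfowitz showed that the probability of
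correct decoding vanishes above capacity~\cite{wolfowitz}, and Arimoto bounded
its exponential decay by a R\'enyi information quantity~\cite{arimoto}.

A quantum channel $\N:A\to B$ has a classical
capacity~\cite{holevo,schumacher} and a quantum
capacity~\cite{lloyd,shor,devetak}, given by
\begin{align}
 C(\N)&=\lim_{n\to\infty}\frac1nC^{(1)}(\Nn),
 &C^{(1)}(\mathcal M)&=\max_{\{p_x,\rho^x\}}I(X:B),
 \label{eq:C}\\
 Q(\N)&=\lim_{n\to\infty}\frac1nQ^{(1)}(\Nn),
 &Q^{(1)}(\mathcal M)&=\max_{\rho}\,\{H(B)-H(E)\}.
 \label{eq:Q}
\end{align}
The mutual information refers to
$\omega_{XB}=\sum_xp_x\ket x\!\bra x\otimes\mathcal M(\rho^x)$, and $E$ is
the environment in a Stinespring dilation of $\mathcal M$. By superadditivity,
both limits are also suprema over $n$. Neither reduces to its first term in
general~\cite{hastings,divincenzo}, so a strong converse must handle inputs
that are entangled over the whole block.

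For a long time, strong converses were available only for special classes of
channels. For classical communication these included classical-quantum
channels~\cite{ogawa,winter}, certain covariant channels~\cite{koenig}, and
entanglement-breaking and Hadamard channels~\cite{wwy}. For quantum
communication they included generalized dephasing channels~\cite{tww} and,
more recently, degradable and antidegradable channels~\cite{kondra}.

The general case was settled in 2026, and we know of three approaches. Cheng
and Tomamichel~\cite{ct} prove that the regularized R\'enyi capacities are
continuous at order one, and they determine the exact exponents. They write the
R\'enyi quantities as integrals along tilted states, estimate how far these
states leave the Stinespring image, and repair them site by site using entropy
continuity. Beigi and Tomamichel~\cite{bt}, who also treat private
communication, turn a poor code into a reliable one. Their argument combines a
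low-degree approximation of the NOR function with smooth entropies, one-shot
coding theorems and the weak converse. Schmitt~\cite{schmitt} derives the
classical converse from a marginal inequality for the entanglement cost and
the continuity of that cost.

We reprove the results of Ref.~\cite{ct} on converses, continuity and exponents
with fewer tools. Our proof of both exponential strong converses uses
Hadamard's three-lines theorem, the inequalities of Jensen and H\"older, and
linear algebra. It involves no entropy continuity bound, polynomial
approximation, smoothing or code construction. Continuity of the R\'enyi
capacities follows from the same estimate and the known stationarity condition
for a R\'enyi minimizer. At fixed dimensions, the modulus of continuity
improves from order $(\alpha-1)\log\frac1{\alpha-1}$ in Ref.~\cite{ct} to order
$\alpha-1$.

The closest earlier argument is that of Ref.~\cite{bt}. Three of our steps
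appear there in some form: passing to a top eigenvector of the compressed
decoding test, expanding a substitute for the Stinespring projector into
products across the receiver--environment cut, and bounding each product
through a partial trace of the test. Ratios of powers of a state and its
marginal appear in Ref.~\cite{ct}, which also uses the stationarity condition
of Hayashi and Tomamichel~\cite{ht}. Interpolation of analytic operator
families is due to Stein~\cite{stein}, and complex interpolation is an
established tool for R\'enyi entropies~\cite{beigi,dupuis}. Holomorphic
deformations of products of commuting projections go back at least to
Pisier~\cite{pisier}. What we add is the choice of analytic function in
Lemma~\ref{lem:interpolation}, which links the exact projector directly to von
Neumann entropies.

The results are stated in Section~\ref{sec:results}.
Section~\ref{sec:interpolation} contains the interpolation estimate, and
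Sections~\ref{sec:converse} and~\ref{sec:continuity} deduce the converses and
the continuity from it. Section~\ref{sec:conclusion} gives closing remarks. The
exact exponents are treated in the appendices.

\section{Proof Outline and Main Results}
\label{sec:results}

All systems are finite dimensional, logarithms are binary, and identity tensor
factors are usually omitted. We fix a channel $\N:A\to B$ with Stinespring
isometry $U:A\to BE$, and write
\begin{equation}
 d=\dim B,\qquad \Pi=(UU^\dagger)^{\otimes n},\qquad
 \varepsilon(s)=2\log(1+2d^2s)\le6d^2s .
 \label{eq:epsilon}
\end{equation}

\subsection{The exponential strong converse}

An $(n,M)$ entanglement-generation code consists of an arbitrary state on
$RA^n$ and a decoding channel $\mathcal D:B^n\to B_0$, where
$\dim R=\dim B_0=M$. Let $\omega_{RB^n}$ be the output of $\Nn$, and let
$\Phi_{RB_0}$ be the projector onto a fixed maximally entangled vector. The
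fidelity of the code is
\begin{equation}
 F_{\rm eg}=\Tr[\omega_{RB^n}\Lambda],\qquad
 \Lambda=(\id_R\otimes\mathcal D^\dagger)(\Phi_{RB_0}).
\end{equation}
Because $\mathcal D^\dagger$ is completely positive and unital,
\begin{equation}
 0\le\Lambda\le I,\qquad \Tr_R\Lambda=I_{B^n}/M .
 \label{eq:test}
\end{equation}
An $(n,M)$ classical code consists of $M$ states on $A^n$, with outputs
$\omega^x_{B^n}$, and a POVM $\{\Lambda_x\}_{x=1}^M$. It succeeds with average
probability $P_{\rm succ}=\frac1M\sum_x\Tr[\omega^x_{B^n}\Lambda_x]$.

\begin{theorem}[Exponential strong converses]
\label{thm:converse}
Let $0<s<1$. All $(n,M)$ codes of the two kinds satisfy, respectively,
\begin{equation}
 F_{\rm eg}\le2^{-s[\log M-Q^{(1)}(\Nn)-n\varepsilon(s)]},\qquad
 P_{\rm succ}\le2^{-s[\log M-C^{(1)}(\Nn)-n\varepsilon(s)]}.
 \label{eq:converse}
\end{equation}
In particular, let $0<\Delta\le1$. If $\frac1n\log M\ge Q(\N)+\Delta$, then
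$F_{\rm eg}\le2^{-n\Delta^2/(24d^2)}$. If $\frac1n\log M\ge C(\N)+\Delta$, the
same bound holds for $P_{\rm succ}$.
\end{theorem}

\subsection{R\'enyi capacities and exact exponents}

For $\alpha>1$, put $s_\alpha=(\alpha-1)/\alpha$. The sandwiched R\'enyi
divergence~\cite{mds,wwy} of a state $\omega$ from an operator $\sigma\ge0$ is
\begin{equation}
 \widetilde D_\alpha(\omega\|\sigma)
 =\frac1{s_\alpha}\log
  \norm{\sigma^{-s_\alpha/2}\,\omega\,\sigma^{-s_\alpha/2}}_\alpha
\end{equation}
if $\supp\omega\subseteq\supp\sigma$, and $+\infty$ otherwise. For $\tau_R>0$,
let
\begin{equation}
 J_\alpha(\omega_{RB}|\tau_R)
 =\inf_{\sigma_B}\widetilde D_\alpha(\omega_{RB}\|\tau_R\otimes\sigma_B),
 \label{eq:J}
\end{equation}
with $\sigma_B$ ranging over states. The R\'enyi coherent information and
R\'enyi Holevo quantity of a channel $\mathcal M$ are
\begin{equation}
 Q^{(1)}_\alpha(\mathcal M)=\sup J_\alpha(\omega_{RB}|I_R),\qquad
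 C^{(1)}_\alpha(\mathcal M)=\sup J_\alpha(\omega_{XB}|\omega_X).
 \label{eq:renyi-information}
\end{equation}
The first supremum runs over outputs of pure states on $RA$. The second runs
over outputs of finite ensembles, from which we delete letters of probability
zero. The R\'enyi capacities $Q_\alpha(\N)$ and $C_\alpha(\N)$ are the
regularizations of these quantities, as in Eqs.~\eqref{eq:C}
and~\eqref{eq:Q}. Since $J_\alpha$ is additive on tensor
products~\cite[Lemma~7]{ht}, these limits too exist and are suprema over $n$.

\begin{theorem}[Continuity of R\'enyi capacities]
\label{thm:continuity}
For all $n\ge1$ and all $\alpha>1$,
\begin{align}
 0&\le Q^{(1)}_\alpha(\Nn)-Q^{(1)}(\Nn)\le n\varepsilon(s_\alpha),\\
 0&\le C^{(1)}_\alpha(\Nn)-C^{(1)}(\Nn)\le n\varepsilon(s_\alpha).
\end{align}
Hence $Q_\alpha(\N)\to Q(\N)$ and $C_\alpha(\N)\to C(\N)$ as
$\alpha\searrow1$.
\end{theorem}

Let $F^\star_{\rm eg}(n,r)$ and $P^\star_{\rm succ}(n,r)$ be the suprema of
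$F_{\rm eg}$ and $P_{\rm succ}$ over $(n,M)$ codes with $M\ge2^{nr}$.

\begin{theorem}[Strong-converse exponents]
\label{thm:exponents}
At each rate $r\ge0$,
\begin{align}
 \lim_{n\to\infty}-\frac1n\log F^\star_{\rm eg}(n,r)
 &=\sup_{\alpha>1}s_\alpha\,[r-Q_\alpha(\N)],\\
 \lim_{n\to\infty}-\frac1n\log P^\star_{\rm succ}(n,r)
 &=\sup_{\alpha>1}s_\alpha\,[r-C_\alpha(\N)].
\end{align}
These exponents are positive when $r>Q(\N)$ and $r>C(\N)$, respectively.
\end{theorem}

\subsection{Deforming the channel image}

The product structure of the channel enters only through the operator
\begin{equation}
 T(z)=UU^\dagger+\frac{z-s}{z+s}\,(I-UU^\dagger)
     =I-\frac{2s}{z+s}\,(I-UU^\dagger)
 \label{eq:T}
\end{equation}
on a single pair $BE$. At $z=s$ it is the projector $UU^\dagger$. On the line
$\re z=0$ it is unitary, because the Blaschke factor $(z-s)/(z+s)$ has modulus
one there. On the line $\re z=1$ it is within $2s$ of the identity, so
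expanding $T(z)^{\otimes n}$ into products across the cut $B^n:E^n$ costs a
factor $2^{O(ns)}$.

The three-lines theorem gives this last line the weight $s$. Inserting
$\Pi=T(s)^{\otimes n}$ into a suitable estimate therefore costs only
$2^{O(ns^2)}$. A rate gap $\Delta$ gains a factor $2^{-ns\Delta}$, which
prevails for small $s$.

\section{Interpolation of the Stinespring projector}
\label{sec:interpolation}

Complex powers of a positive semidefinite operator are taken on its support
and extended by zero. Thus $\rho^z$ is entire in $z$, bounded on vertical
strips, and a contraction for $\re z=0$. We need one result from complex
analysis.

\begin{fact}[Three-lines theorem]
\label{fact:three-lines}
Let $f$ be a bounded continuous function from the strip $0\le\re z\le1$ to a
finite-dimensional Hilbert space, holomorphic in the interior. If
$\norm{f(z)}\le1$ for $\re z=0$ and $\norm{f(z)}\le c$ for $\re z=1$, then
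$\norm{f(s)}\le c^s$ for $0<s<1$. This is Ref.~\cite[Lemma~1.1.2]{bergh},
applied to $\braket{v|f(z)}$ for unit vectors $v$.
\end{fact}

\begin{lemma}[Interpolation estimate]
\label{lem:interpolation}
Let $R$ and $R'$ be any systems, let $Z_{RB^n}$ be a state, and let
$\rho=\ket\psi\!\bra\psi$ be a pure state on $RB^nE^nR'$. For $0<s<1$,
\begin{equation}
 \norm{Z_{RB^n}^{s/2}Z_{B^n}^{-s/2}\;\Pi\;
       \rho_{B^n}^{s/2}\rho_{RB^n}^{-s/2}\ket\psi}^2
 \le2^{ns\varepsilon(s)}.
 \label{eq:interpolation}
\end{equation}
\end{lemma}

\begin{proof}
With $T$ from Eq.~\eqref{eq:T}, put
\begin{equation}
 G(z)=Z_{RB^n}^{z/2}Z_{B^n}^{-z/2},\qquad
 w(z)=\rho_{B^n}^{z/2}\rho_{RB^n}^{-z/2}\ket\psi,\qquad
 f(z)=G(z)\,T(z)^{\otimes n}\,w(z).
 \label{eq:family}
\end{equation}
The function $f$ is holomorphic away from $z=-s$ and bounded on the strip. The
left side of Eq.~\eqref{eq:interpolation} is $\norm{f(s)}^2$. For $\re z=0$,
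every operator in Eq.~\eqref{eq:family} is a contraction, so
$\norm{f(z)}\le1$.

Now let $\re z=1$, and abbreviate $G=G(z)$ and $w=w(z)$. Then
\begin{equation}
 \Tr_R[G^\dagger G]=Z_{B^n}^{-\bar z/2}Z_{B^n}Z_{B^n}^{-z/2}\le I_{B^n}.
\end{equation}
The $RB^n$ marginal of the vector $\rho_{RB^n}^{-z/2}\ket\psi$ is the support
projector of $\rho_{RB^n}$. Hence the $RB^n$ marginal of $w$ is at most
$I_R\otimes\rho_{B^n}$. Let $K$ and $Y$ be contractions on $B^n$ and $E^n$,
respectively. As $Y$ commutes with $G$,
\begin{equation}
 \norm{G(K\otimes Y)w}^2\le\norm{GKw}^2
 \le\Tr\bigl[G^\dagger G\,(I_R\otimes K\rho_{B^n}K^\dagger)\bigr]
 \le\Tr[K\rho_{B^n}K^\dagger]\le1 .
 \label{eq:product}
\end{equation}
In an orthonormal basis of $B$, write
$I-UU^\dagger=\sum_{i,j=1}^d\ket i\!\bra j\otimes Y_{ij}$. Each block $Y_{ij}$
is a contraction, and $|2s/(z+s)|\le2s$. By Eq.~\eqref{eq:T}, therefore,
$T(z)^{\otimes n}$ is a linear combination of products $K\otimes Y$ of
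contractions, with coefficients whose moduli sum to at most $(1+2d^2s)^n$.
Equation~\eqref{eq:product} and the triangle inequality give
$\norm{f(z)}\le(1+2d^2s)^n$.

Fact~\ref{fact:three-lines} now yields
$\norm{f(s)}^2\le(1+2d^2s)^{2ns}=2^{ns\varepsilon(s)}$.
\end{proof}

\section{From interpolation to the strong converse}
\label{sec:converse}

\subsection{A bound for all channel outputs}

Entropies enter through Jensen's inequality. Let $\rho=\ket\psi\!\bra\psi$ be a
pure state on $RB^nE^n$, and let $\sigma$ be a state on $B^n$ whose support
contains that of $\rho_{B^n}$. Then
\begin{equation}
 \bra\psi\sigma^{s/2}\rho_{RB^n}^{-s/2}\ket\psi
 =\bra\psi\sigma^{s/2}\otimes\rho_{E^n}^{-s/2}\ket\psi
 \ge2^{\frac s2\left(\Tr[\rho_{B^n}\log\sigma]+H(E^n)_\rho\right)}.
 \label{eq:jensen}
\end{equation}
The equality follows from the Schmidt decomposition across $RB^n:E^n$. For the
inequality, measure the commuting observables $\sigma$ and $\rho_{E^n}$ in the
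state $\psi$. The outcomes $a$ and $b$ are almost surely positive, and
$\mathbb E[(a/b)^{s/2}]\ge2^{\frac s2\mathbb E[\log a-\log b]}$.

\begin{proposition}[Output bounds]
\label{prop:output}
Let $0<s<1$, let $Z_{RB^n}$ be any state, and set
\begin{equation}
 \Gamma=Z_{B^n}^{-s/2}\,Z_{RB^n}^{s}\,Z_{B^n}^{-s/2}.
 \label{eq:Gamma}
\end{equation}
Every output state $\omega_{RB^n}$ of $\id_R\otimes\Nn$ satisfies
\begin{equation}
 \Tr[\omega_{RB^n}\Gamma]\le2^{s[Q^{(1)}(\Nn)+n\varepsilon(s)]}.
 \label{eq:output-quantum}
\end{equation}
Suppose in addition that $Z$ is classical on $R=X$, so that
$\Gamma=\sum_x\ket x\!\bra x\otimes\Gamma_x$. Then all output states
$\omega^x_{B^n}$ of $\Nn$ and all probability distributions $p$ satisfy
\begin{equation}
 \sum_xp_x^{1-s}\Tr[\omega^x_{B^n}\Gamma_x]
 \le2^{s[C^{(1)}(\Nn)+n\varepsilon(s)]}.
 \label{eq:output-classical}
\end{equation}
\end{proposition}

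\begin{proof}
Lemma~\ref{lem:interpolation} says that
$\bra w\Pi\Gamma\Pi\ket w\le2^{ns\varepsilon(s)}$ for
$\ket w=\rho_{B^n}^{s/2}\rho_{RB^n}^{-s/2}\ket\psi$. It remains to choose
$\psi$.

For the first claim, let $\psi$ maximize $\bra\psi\Gamma\ket\psi$ over unit
vectors in $R\otimes\im\Pi$, and call the maximum $\lambda$. The Stinespring
extension of $\omega_{RB^n}$ is supported on this subspace, so
$\Tr[\omega_{RB^n}\Gamma]\le\lambda$. Moreover, $\psi$ is an eigenvector of
$\Pi\Gamma\Pi\ge0$ with eigenvalue $\lambda$, so
$\Pi\Gamma\Pi\ge\lambda\ket\psi\!\bra\psi$. Equation~\eqref{eq:jensen} with
$\sigma=\rho_{B^n}$ gives
\begin{equation}
 2^{ns\varepsilon(s)}\ge\lambda\,|\!\braket{\psi|w}\!|^2
 \ge\lambda\,2^{-s[H(B^n)_\rho-H(E^n)_\rho]}
 \ge\lambda\,2^{-sQ^{(1)}(\Nn)}.
\end{equation}
The last step holds because $\psi$ is the image of an input vector under
$U^{\otimes n}$.

For the second claim, let $\psi_x$ maximize $\bra{\psi_x}\Gamma_x\ket{\psi_x}$
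over unit vectors in $\im\Pi$, with maximum $\lambda_x$. Its marginal
$\rho^x_{B^n}$ is an output of $\Nn$, and
$\Pi\Gamma_x\Pi\ge\lambda_x\ket{\psi_x}\!\bra{\psi_x}$. By H\"older's
inequality, the left side of Eq.~\eqref{eq:output-classical} is at most
\begin{equation}
 \sum_xp_x^{1-s}\lambda_x\le\Bigl(\sum_x\lambda_x^{1/s}\Bigr)^s=:\lambda .
\end{equation}
We may assume $\lambda>0$. Define the probability distribution
$q_x=(\lambda_x/\lambda)^{1/s}$, restrict all sums to $q_x>0$, and take
$\ket\psi=\sum_x\sqrt{q_x}\ket x_X\ket{\psi_x}\ket x_{R'}$. Then
$\rho_{XB^n}=\sum_xq_x\ket x\!\bra x\otimes\rho^x_{B^n}$ and
\begin{equation}
 \ket w=\sum_xq_x^{(1-s)/2}\ket x_X\otimes
 \rho_{B^n}^{s/2}(\rho^x_{B^n})^{-s/2}\ket{\psi_x}\otimes\ket x_{R'} .
\end{equation}
Apply Eq.~\eqref{eq:jensen} to each $\psi_x$, with trivial $R$ and
$\sigma=\rho_{B^n}$. Since $\psi_x$ is pure on $B^nE^n$, the exponent there is
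$-\frac s2D(\rho^x_{B^n}\|\rho_{B^n})$, where $D$ is the relative entropy.
Using $q_x^{1-s}\lambda_x=\lambda q_x$ and then convexity of the exponential,
we obtain
\begin{equation}
 2^{ns\varepsilon(s)}
 \ge\lambda\sum_xq_x\,2^{-sD(\rho^x_{B^n}\|\rho_{B^n})}
 \ge\lambda\,2^{-sI(X:B^n)_\rho}
 \ge\lambda\,2^{-sC^{(1)}(\Nn)},
\end{equation}
which proves Eq.~\eqref{eq:output-classical}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
We let $Z$ be the normalized decoding test. For entanglement generation, take
$Z_{RB^n}=M\Lambda/d^n$. By Eq.~\eqref{eq:test}, this is a state with
$Z_{B^n}=I/d^n$, and $\Gamma=(M\Lambda)^s\ge M^s\Lambda$. The left side of
Eq.~\eqref{eq:output-quantum} is thus at least $M^sF_{\rm eg}$.

For classical communication, take
$Z_{XB^n}=d^{-n}\sum_x\ket x\!\bra x\otimes\Lambda_x$ and $p_x=1/M$. Again
$Z_{B^n}=I/d^n$, and now $\Gamma_x=\Lambda_x^s\ge\Lambda_x$. The left side of
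Eq.~\eqref{eq:output-classical} is thus at least $M^sP_{\rm succ}$. This proves
Eq.~\eqref{eq:converse}.

Finally, $Q^{(1)}(\Nn)\le nQ(\N)$ and $C^{(1)}(\Nn)\le nC(\N)$. At a rate gap
of at least $\Delta$, the relevant bound in Eq.~\eqref{eq:converse} is
therefore at most $2^{-ns(\Delta-6d^2s)}$. Choose $s=\Delta/(12d^2)$.
\end{proof}

\section{Continuity of the R\'enyi capacities}
\label{sec:continuity}

Theorem~\ref{thm:continuity} follows from Proposition~\ref{prop:output} with a
different $Z$. It is supplied by the first-order optimality condition for the
minimization in Eq.~\eqref{eq:J}, a statement about one fixed bipartite state.

\begin{fact}[Stationarity of the minimizer]
\label{fact:fixed-point}
Let $\omega_{RB}$ be a state, $\tau_R>0$, $\alpha>1$ and $s=s_\alpha$. The
infimum in Eq.~\eqref{eq:J} is attained at a state $\sigma_B$ with
$\supp\omega_B\subseteq\supp\sigma_B$ for which
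\begin{equation}
 W=(\tau_R\otimes\sigma_B)^{-s/2}\,\omega_{RB}\,(\tau_R\otimes\sigma_B)^{-s/2},
 \qquad Z_{RB}=\frac{W^\alpha}{\Tr[W^\alpha]}
\end{equation}
satisfy $Z_B=\sigma_B$. See Ref.~\cite[Lemma~5]{ht}; rescaling $\tau_R$
changes neither $\sigma_B$ nor $Z_{RB}$.
\end{fact}

Write $J=J_\alpha(\omega_{RB}|\tau_R)$. Since $\norm W_\alpha=2^{sJ}$ and
$1/\alpha=1-s$, we have
\begin{equation}
 W=2^{sJ}Z_{RB}^{1-s},\qquad\text{and hence}\qquad
 \Tr[WZ_{RB}^s]=2^{sJ}.
 \label{eq:dual}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:continuity}]
Apply Fact~\ref{fact:fixed-point} to an output $\omega_{RB^n}$ of
$\id_R\otimes\Nn$, with $\tau_R=I_R$, and form $\Gamma$ from the resulting $Z$.
As $\sigma_{B^n}=Z_{B^n}$, Eq.~\eqref{eq:dual} becomes
$2^{sJ}=\Tr[\omega_{RB^n}\Gamma]$. By Eq.~\eqref{eq:output-quantum},
$J\le Q^{(1)}(\Nn)+n\varepsilon(s)$.

For the output $\omega_{XB^n}$ of an ensemble, take $\tau_X=\omega_X$. Then $Z$
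is classical on $X$, and Eq.~\eqref{eq:dual} becomes
$2^{sJ}=\sum_xp_x^{1-s}\Tr[\omega^x_{B^n}\Gamma_x]$. By
Eq.~\eqref{eq:output-classical}, $J\le C^{(1)}(\Nn)+n\varepsilon(s)$.

Optimizing over inputs gives both upper bounds. The lower bounds follow from
$\widetilde D_\alpha\ge D$~\cite{mds}, because replacing $\widetilde D_\alpha$
by $D$ turns the quantities in Eq.~\eqref{eq:renyi-information} into $Q^{(1)}$
and $C^{(1)}$. After regularization, both $Q_\alpha(\N)-Q(\N)$ and
$C_\alpha(\N)-C(\N)$ lie in $[0,\varepsilon(s_\alpha)]$, and
$\varepsilon(s_\alpha)\le6d^2(\alpha-1)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A single interpolation estimate controls all outputs of a finite-dimensional
memoryless channel, uniformly in the block length. Applied to a decoder, it
gives the exponential strong converses. Applied to a R\'enyi optimizer, it
gives the continuity of the R\'enyi capacities. The channel uses need not be
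identical. For a product $\bigotimes_i\N_i$ with output dimensions $d_i$, one
uses a separate $T_i(z)$ at each site, and the finite-block bounds hold with
$2\sum_i\log(1+2d_i^2s)$ in place of $n\varepsilon(s)$. We have not tried to
optimize the dependence on the dimension.

\appendix

\section{Arimoto converse}
\label{app:arimoto}

The appendices prove Theorem~\ref{thm:exponents} for both tasks together. We
write $S$ for $F_{\rm eg}$ or $P_{\rm succ}$, and $S^\star(n,r)$ for its optimal
value. For $0<s<1$ and $\alpha=1/(1-s)$, we write $c_s$ for $Q_\alpha(\N)$ or
$C_\alpha(\N)$, accordingly. We begin with the standard converse
bound~\cite{wwy,ct}.

\begin{lemma}[Arimoto bound]
\label{lem:arimoto}
For $0<s<1$, every $(n,M)$ code satisfies $M^sS\le2^{nsc_s}$.
\end{lemma}

\begin{proof}
For entanglement generation, linearity lets us assume that the input is pure.
By Eq.~\eqref{eq:test}, the test $\Lambda$ has weight $S$ on $\omega_{RB^n}$
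and weight $1/M$ on $I_R\otimes\sigma_{B^n}$, for every state $\sigma_{B^n}$.
For a classical code with uniform messages, the test
$\sum_x\ket x\!\bra x\otimes\Lambda_x$ has these same weights on
$\omega_{XB^n}$ and $\omega_X\otimes\sigma_{B^n}$. The divergence
$\widetilde D_\alpha$ does not increase under a measurement~\cite{beigi}.
Keeping only the accepting outcome, we get
\begin{equation}
 nc_s\ge J_\alpha\ge\frac1{\alpha-1}\log\bigl(S^\alpha M^{\alpha-1}\bigr)
 =\frac1s\log(M^sS),
\end{equation}
as claimed.
\end{proof}

\section{Strong-converse exponents}
\label{app:exponents}

To match Lemma~\ref{lem:arimoto}, we run a reliable protocol designed for an
auxiliary state. This strategy goes back to Dueck and K\"orner~\cite{dueck}.
Mosonyi and Ogawa developed it for classical communication over quantum
channels~\cite{mosonyi}. Cheng and Tomamichel~\cite{ct} adapted it to
entanglement generation by using hashing and then selecting one branch of the
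sender's instrument, and we keep those two steps. In place of their change of
measure and pinching, we use a filter at the receiver. It converts the channel
output, up to a positive remainder, into approximate copies of the state $Z$ of
Fact~\ref{fact:fixed-point}.

\subsection{Matching codes by filtering}

\begin{fact}[Direct coding theorems]
\label{fact:coding}
Let $\delta>0$ and let $m\to\infty$.

(i) For a state $Z_{RB}$, put $I_Z=H(B)_Z-H(RB)_Z$. There are protocols,
consisting of an instrument on $R^m$ followed by an outcome-dependent channel
on $B^m$, that turn $Z_{RB}^{\otimes m}$ into a maximally entangled state of
rank $M\ge2^{m(I_Z-\delta)}$ with fidelity tending to one~\cite{dw}.

(ii) For a state $Z_{XB}=\sum_xq_x\ket x\!\bra x\otimes\zeta^x$, put
$I_Z=I(X:B)_Z$. Draw $M=\lceil2^{m(I_Z-\delta)}\rceil$ codewords $\mathbf x$
independently from $q^{\otimes m}$. There are codebook-dependent POVMs whose
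expected average success probability on the states
$\zeta^{\mathbf x}=\bigotimes_i\zeta^{x_i}$ tends to
one~\cite{holevo,schumacher}.

If $I_Z\le\delta$, both statements hold trivially with $M=1$.
\end{fact}

\begin{lemma}[Attaining the Arimoto bound]
\label{lem:achievability}
For $0<s<1$ and $t<c_s$, there is an $(n,M)$ code, for some $n$ and $M$, with
$M^sS\ge2^{nst}$.
\end{lemma}

\begin{proof}
Choose $k$ and an output $\omega$ of $\N^{\otimes k}$ whose value $J$ in
Eq.~\eqref{eq:renyi-information} exceeds $kt$. Fix $\delta>0$ with
$sJ-3\delta>skt$. It suffices to construct $(km,M)$ codes with
\begin{equation}
 M^sS\ge(1-o(1))\,2^{m(sJ-3\delta)}\qquad(m\to\infty).
 \label{eq:goal}
\end{equation}
In this proof, $B$ denotes the output system of $\N^{\otimes k}$.

\emph{The filter.}
Take $Z$ from Fact~\ref{fact:fixed-point}, and put $\sigma_m=Z_B^{\otimes m}$
and $b=2^{-m(H(B)_Z+\delta)}$. Let $\Theta$ be the spectral projector of
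$\sigma_m$ for the eigenvalues that are at least $b$. Then
$L=b^{s/2}\Theta\sigma_m^{-s/2}$ satisfies $0\le L\le I$. The receiver first
applies the instrument with Kraus operators $L$ and $\sqrt{I-L^2}$. On the
first outcome he runs the decoder of Fact~\ref{fact:coding}, and on the second
he produces an arbitrary output. We count only the contribution of the first
outcome to $S$.

Let $\zeta$ be a state on a system that includes $B^m$, and let $a>0$. Obtain
$\zeta'$ from $\zeta$ by setting all eigenvalues above $a$ to zero. Then
$\zeta^{1-s}\ge a^{-s}\zeta'$, so
\begin{equation}
 L\,\sigma_m^{s/2}\zeta^{1-s}\sigma_m^{s/2}\,L\ge(b/a)^s\,\Theta\zeta'\Theta .
 \label{eq:filter}
\end{equation}
The triangle and Cauchy--Schwarz inequalities also give
\begin{equation}
 \norm{\Theta\zeta'\Theta-\zeta}_1
 \le\Tr[\zeta-\zeta']+2\sqrt{\Tr[(I-\Theta)\zeta]} .
 \label{eq:gentle}
\end{equation}

\emph{Entanglement generation.}
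Take $\zeta=Z_{RB}^{\otimes m}$ and $a=2^{-m(H(RB)_Z-\delta)}$, so that
$b/a=2^{-m(I_Z+2\delta)}$. By the law of large numbers, the right side of
Eq.~\eqref{eq:gentle} tends to zero. Equation~\eqref{eq:dual} gives
\begin{equation}
 \omega_{RB}^{\otimes m}=2^{msJ}\,\sigma_m^{s/2}\zeta^{1-s}\sigma_m^{s/2}.
\end{equation}
The fidelity of the protocol in Fact~\ref{fact:coding}(i) is the expectation of
an operator between $0$ and $I$. By Eqs.~\eqref{eq:filter}
and~\eqref{eq:gentle}, the filtered protocol therefore has fidelity at least
$(1-o(1))\,2^{ms(J-I_Z-2\delta)}$ on $\omega_{RB}^{\otimes m}$.

This fidelity is an average over the outcomes of the sender's instrument, so
some outcome does at least as well. The instrument acts only on $R^m$ and
commutes with the channel. The sender can thus prepare the input conditioned on
that outcome, and the receiver can use the corresponding decoder. The result is
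an unassisted code, and $M\ge2^{m(I_Z-\delta)}$ gives Eq.~\eqref{eq:goal}.

\emph{Classical communication.}
Write $Z_{XB}=\sum_xq_x\ket x\!\bra x\otimes\zeta^x$. The blocks of
Eq.~\eqref{eq:dual} show that the output for a word $\mathbf x$ is
\begin{equation}
 \omega^{\mathbf x}=2^{msJ}
 \left(\frac{q^{\otimes m}(\mathbf x)}{p^{\otimes m}(\mathbf x)}\right)^{1-s}
 \sigma_m^{s/2}(\zeta^{\mathbf x})^{1-s}\sigma_m^{s/2}.
\end{equation}
Use the random code of Fact~\ref{fact:coding}(ii). For
$\mathbf x\sim q^{\otimes m}$, the ratio in parentheses is below $2^{-m\delta}$
with probability at most $2^{-m\delta}$. Take $\zeta=\zeta^{\mathbf x}$ and
$a=2^{-m(H(B|X)_Z-\delta)}$, so that again $b/a=2^{-m(I_Z+2\delta)}$. The
expectation of the right side of Eq.~\eqref{eq:gentle} tends to zero, by the
law of large numbers, the identity $\mathbb E[\zeta^{\mathbf x}]=\sigma_m$ and
concavity of the square root. By Eq.~\eqref{eq:filter}, the filtered decoder
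has expected success probability at least
\begin{equation}
 (1-o(1))\,2^{-m(1-s)\delta}\,2^{ms(J-I_Z-2\delta)}.
\end{equation}
Some codebook achieves at least this value, and Eq.~\eqref{eq:goal} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponents}}

\begin{proof}
Tensor products of codes show that $-\log S^\star(n,r)$ is subadditive in $n$.
By Fekete's lemma,
\begin{equation}
 E_{\rm sc}(r):=\lim_{n\to\infty}-\frac1n\log S^\star(n,r)
 =\inf_{n\ge1}-\frac1n\log S^\star(n,r).
 \label{eq:fekete}
\end{equation}
A code that ignores the channel achieves $S=1/M$, so
$0\le E_{\rm sc}(r)\le r$. Tensoring two codes of equal length shows that
$E_{\rm sc}$ is midpoint convex. Together with the preceding bounds, this makes
it convex on $[0,\infty)$.

Put $g(r)=\sup_{0<s<1}s(r-c_s)$. Lemma~\ref{lem:arimoto} gives
$E_{\rm sc}(r)\ge g(r)$. By Theorem~\ref{thm:continuity}, $c_s$ is bounded, so
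$g(r)\ge0$. For the reverse inequality we may therefore assume
$E_{\rm sc}(r)>0$, and hence $r>0$. Let $u$ be the slope of a supporting line
at $r$, so that
\begin{equation}
 E_{\rm sc}(r)\le E_{\rm sc}(r')+u(r-r')\qquad\text{for all }r'\ge0 .
\end{equation}
Taking $r'=0$ shows $u>0$, and letting $r'\to\infty$ shows $u\le1$.

Let $0<s<u$ and $t<c_s$, and let $r'=\frac1n\log M\ge0$ be the rate of the code
in Lemma~\ref{lem:achievability}. By Eq.~\eqref{eq:fekete},
$E_{\rm sc}(r')\le s(r'-t)$. Hence
\begin{equation}
 E_{\rm sc}(r)\le s(r'-t)+u(r-r')\le s(r-t)+(u-s)r .
\end{equation}
Letting $t\nearrow c_s$ gives $E_{\rm sc}(r)\le g(r)+(u-s)r$, and letting
$s\nearrow u$ gives $E_{\rm sc}(r)\le g(r)$. Positivity above capacity follows
from Theorem~\ref{thm:converse}.
\end{proof}

\end{document}
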